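# A Short Proof of the Batch-Size Independent Regret Bound for Combinatorial Semi-Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Liu, Zuo, Wang, Joe-Wong, Lui and Chen (NeurIPS 2022). It states that, under triggering probability and variance modulated (TPVM) smoothness, the regret of the BCUCB-T algorithm depends only polylogarithmically on the batch size $K$. We give a short proof for the same algorithm under the same hypotheses. The main step raises each arm's error term to a power slightly smaller than one. This distributes the regret among the arms without triggering groups, separate regret events or a case analysis over the counters. The only tail bound we use is Markov's inequality. The resulting bound has explicit constants, and it saves a logarithmic factor both in the lower-order term and in the boundary case $\lambda=1$.

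## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), each action reveals the outcomes of several base arms, and the learner competes with the best action. With probabilistically triggered arms (CMAB-T) [3, 12], the set of revealed arms is itself random, as in cascading bandits and influence maximization. The number $K$ of arms that one action can trigger may be very large, so its role in the regret matters.

Liu et al. [7, Theorem 1] showed that a variance-aware algorithm pays only logarithmic factors in $K$ when the reward is TPVM smooth. Their proof has several layers:

- Separate concentration events control the means, the variances and the numbers of observations.
- Actions are grouped dyadically by triggering probability.
- The regret is split between two events.
- Each of these events has its own piecewise allocation function, verified in five and four cases respectively.

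**Our Contributions.** We prove both parts of that theorem without these layers. First, the allocation argument is replaced by the scalar inequality

$$\min\{1,p^\lambda z\}\le p\,\big(z^q\,\mathbb I\{z>\varepsilon\}+\varepsilon\big),\qquad p\in[0,1],\quad z,\varepsilon\ge0,\quad 1/\lambda\le q\le1. \tag{1}$$

Its right side is linear in the triggering probability $p$, and its total over time is bounded by one elementary integral. The two parts of the theorem correspond to two choices of $q$. Second, we need a single concentration event, whose probability we bound directly. The complete proof is Appendix A, and it imports no lemma from earlier work.

**Table 1.** Analyses of BCUCB-T.

| Analysis | Triggering is handled by | Regret is shared among arms by |
|---|---|---|
| Liu et al. 2022 [7] | Dyadic groups and auxiliary counters | Reverse amortization within each group |
| Liu et al. 2023 [8] | Conditional expectation | Reverse amortization over the triggered arms |
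| This paper | Conditional expectation, as in [8] | Inequality (1), applied term by term |

**Related Work.** Wang and Chen [12] introduced triggering groups and reverse amortization. Merlis and Mannor [9] obtained a $\log^2K$ dependence without triggering, using the empirical Bernstein radius of Audibert et al. [1]. Perrault et al. [10] give a general regret lemma for $\ell_2$ error terms.

The closest work, and the simplest earlier analysis that we know, is that of Liu et al. [8]. Their triggering probability equivalence (TPE) replaces a triggering probability by the indicator of triggering inside an expectation. This removes the groups and leaves the amortization argument of the non-triggering case. They also report a sharper bound than [7] at $\lambda=1$, which we discuss in Section 4. We keep TPE and simplify the rest of the proof.

Several other ingredients are borrowed. Discarding terms below a threshold is the purpose of reverse amortization [12], and we use it in the clipping form of Simchowitz and Jamieson [11]. The product in Lemma 1 is a betting martingale [13], which we estimate with the logarithmic inequality used in [2]. Taking an exponent within $1/\log K$ of one is familiar from $p$-norm algorithms [4]. To our knowledge, using (1) to absorb both the exponent $\lambda$ and the rarely observed arms is new.

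## 2 Problem Settings

We use the model of [7, 12]. There are base arms $[m]$, a set of actions $\mathcal S$, and an unknown distribution $D$ on $[0,1]^m$ with mean $\boldsymbol\mu\in(0,1)^m$. The coordinates may be dependent. In round $t$ the learner picks $S_t$, a fresh outcome $\boldsymbol X_t\sim D$ is drawn, and a set $\tau_t\sim D_{\rm trig}(S_t,\boldsymbol X_t)$ of arms is triggered. The learner sees $X_{t,i}$ for $i\in\tau_t$ and receives a reward with mean $r(S_t;\boldsymbol\mu)\ge0$.

Let $p_i^S$ be the probability that action $S$ triggers arm $i$. The batch size is $K=\max_S|\{i:p_i^S>0\}|\ge1$. As in [7], conditioning on an arm being triggered does not change its mean. Thus, if $\mathcal F_t$ consists of the first $t-1$ rounds together with $S_t$,

$$\mathbb E\big[\mathbb I\{i\in\tau_t\}\mid\mathcal F_t\big]=p_i^{S_t},\qquad \mathbb E\big[\mathbb I\{i\in\tau_t\}(X_{t,i}-\mu_i)\mid\mathcal F_t\big]=0. \tag{2}$$

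On input $\boldsymbol\mu'$, an $(\alpha,\beta)$-approximation oracle returns an action $S$ that satisfies $r(S;\boldsymbol\mu')\ge\alpha\max_{S'}r(S';\boldsymbol\mu')$ with probability at least $\beta$. With $S^*$ optimal for $\boldsymbol\mu$, the approximate regret is

$$Reg(T)=T\alpha\beta\,r(S^*;\boldsymbol\mu)-\mathbb E\sum_{t=1}^T r(S_t;\boldsymbol\mu).$$

**Condition 1 (Monotonicity).** If $\boldsymbol\mu\le\boldsymbol\mu'\in[0,1]^m$ coordinatewise, then $r(S;\boldsymbol\mu)\le r(S;\boldsymbol\mu')$ for every $S$.

Logarithms are natural unless a base is shown. We write $\log_+x=\max\{0,\log x\}$ and $v_i=\mu_i(1-\mu_i)$.

## 3 Algorithm and Regret Analysis for CMAB-T

This section recalls the smoothness condition and the algorithm of [7], and then states the regret bound.

### 3.1 TPVM Bounded Smoothness Condition

**Condition 2 (Directional TPVM Bounded Smoothness).** The coefficients $B_v,B_1\ge0$ and $\lambda\ge1$ are such that, for every $S$ and all $\boldsymbol\zeta,\boldsymbol\eta\ge\boldsymbol0$ with $\boldsymbol\mu'=\boldsymbol\mu+\boldsymbol\zeta+\boldsymbol\eta\in[0,1]^m$,

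$$|r(S;\boldsymbol\mu')-r(S;\boldsymbol\mu)|\le B_v\sqrt{\sum_i (p_i^S)^\lambda\frac{\zeta_i^2}{v_i}}+B_1\sum_i p_i^S\eta_i .$$

**Remark 1 (Domain of the Condition).** In [7] the condition is written for mean vectors in the open cube. It is then applied to the vector of upper confidence bounds, whose entries can equal $1$. We state it in the form in which it is applied there. The extension to the boundary is automatic for continuous rewards.

### 3.2 BCUCB-T Algorithm and Regret Analysis

Let $T_{t-1,i}$ be the number of observations of arm $i$ before round $t$. Let $\hat\mu_{t-1,i}$ be their average, and $\hat V_{t-1,i}$ their average squared deviation from $\hat\mu_{t-1,i}$.

**Algorithm 1 (BCUCB-T [7]).** In each round $t=1,\dots,T$:

1. For every arm $i$, set $\bar\mu_{t,i}=\min\{\hat\mu_{t-1,i}+\rho_{t,i},1\}$, where
$$\rho_{t,i}=\sqrt{\frac{6\hat V_{t-1,i}\log t}{T_{t-1,i}}}+\frac{9\log t}{T_{t-1,i}}.$$
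An arm with no observations has $\hat\mu_{t-1,i}=0$ and $\rho_{t,i}=\infty$.
2. Play the action $S_t$ returned by the oracle on input $\bar{\boldsymbol\mu}_t$.
3. Update the statistics of the arms in $\tau_t$.

**Definition 1 (Gaps).** Put $\Delta_S=\max\{0,\alpha r(S^*;\boldsymbol\mu)-r(S;\boldsymbol\mu)\}$ and $\Delta_{\max}=\sup_S\Delta_S$. For an arm $i$, put $\Delta_i=\inf\{\Delta_S:p_i^S>0,\ \Delta_S>0\}$, which is denoted $\Delta_i^{\min}$ in [7].

Arms with $\Delta_i=\inf\emptyset=\infty$ are omitted from the bounds below. We assume $\Delta_i>0$, since the bounds are otherwise vacuous.

**Theorem 1.** *Under Conditions 1 and 2, BCUCB-T with an $(\alpha,\beta)$-approximation oracle satisfies, for all $T\ge2$,*

$$Reg(T)\le384\log T\sum_{i}\left[\frac{B_v^2H_i}{\Delta_i}+B_1\Big(1+\log_+\frac{8KB_1}{\Delta_i}\Big)\right]+27m\Delta_{\max},$$

*where*

1. *if $\lambda>1$, then $H_i=e\big(\log(4K)+\frac{\lambda}{\lambda-1}\big)$;*
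2. *if $\lambda=1$, then $H_i=1+\log_+(8KB_v^2/\Delta_i^2)$.*

**Remark 2 (Comparing with [7]).** For $\lambda>1$, the bound of [7, Theorem 1] is

$$O\left(\sum_i\frac{B_v^2\log K\log T}{\Delta_i}+\sum_iB_1\log^2\Big(\frac{B_1K}{\Delta_i}\Big)\log T\right).$$

For $\lambda=1$, each term of the first sum has a further factor $\log(B_vK/\Delta_i)$. As usual, logarithms inside $O(\cdot)$ are read as at least $1$. The notation there also hides a factor $(1-2^{1-\lambda})^{-1}=\Theta(\lambda/(\lambda-1))$ when $\lambda>1$, and a $T$-independent term of order at least $m\Delta_{\max}$ [7, Appendix C].

Theorem 1 therefore implies both parts of the original. It replaces $\log^2$ by $\log$ in the second sum, and it drops the factor $\log K$ when $\lambda=1$. The proof uses $K$ only through $K\ge1$ and $\sum_ip_i^S\le K$. Hence $K$ may be replaced by the expected batch size $\max\{1,\sup_S\sum_ip_i^S\}$, as in [6].

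*Proof ideas.* Suppose that an action with gap $\Delta$ is played and that arm $i$ has been seen $n_i$ times. Ignoring the $B_1$ term, optimism gives $1\le\sum_ip_i^\lambda x_i$, where $x_i$ is of order $B_v^2\log T/(n_i\Delta^2)$. This stays true when each term is capped at $1$, so we can apply (1) with $\varepsilon=1/(4K)$.

The factor $p_i$ in (1) means that arm $i$ is charged only when it is observed. After rescaling $n_i$, its total charge is of order

$$\frac{B_v^2\log T}{\Delta_i}\int_0^{4K}u^{-q}\,du .$$

The integral is $O(\log K)$ when $1-q$ is of order $1/\log K$. Appendix A gives the full proof.

## 4 Applications

Theorem 1 applies directly to the four triggering applications whose coefficients are computed in [7, Theorem 3]. Disjunctive cascading bandits and multi-layered network exploration have $\lambda=2$. Conjunctive cascading bandits and influence maximization on acyclic graphs have $\lambda=1$ and $B_1\le B_v$. For the latter two, the following observation allows us to use part 1 as well. It is not needed for Theorem 1, and is proved in Appendix B.

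**Proposition 1.** *Suppose that Condition 2 holds with $(B_v,B_1,1)$ and $B_v>0$. Let $R=e+KB_1^2/B_v^2$. Then it also holds with $(2\sqrt e\,B_v,\ B_1,\ 1+1/\log R)$.*

The leading term at $\lambda=1$ is thus $O\big(\sum_iB_v^2\log(KR)\log T/\Delta_i\big)$. When $B_1\le K^{O(1)}B_v$, the factor $\log(KR)$ is $O(\log K)$, and this covers both applications. In that range we recover the sharpening reported in [8]. We do not claim it for arbitrary $B_1/B_v$.

## 5 Conclusion and Future Direction

The regret bound for BCUCB-T follows from one concentration event, one scalar inequality and one integral. The argument uses little about the algorithm beyond the width of its confidence intervals. It would be interesting to see whether (1) also shortens gap-dependent analyses in episodic reinforcement learning, where occupancy probabilities play the part of triggering probabilities [6, 11], or the analysis of linear semi-bandits in [5].

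# Appendix

Appendix A proves Theorem 1, and Appendix B proves Proposition 1.

## A Regret Analysis for CMAB-T (Proof of Theorem 1)

### A.1 Useful Concentration Bounds

Let $\mathcal N_t$ be the event that $|\hat\mu_{t-1,i}-\mu_i|\le\rho_{t,i}$ for all $i$. In this subsection, for fixed $t$ and $i$, we drop subscripts and write

$$n=T_{t-1,i},\qquad d=\hat\mu-\mu,\qquad \ell=\frac{\log t}{n},\qquad \rho=\sqrt{6\hat V\ell}+9\ell .$$

For i.i.d. observations, the next lemma follows from the empirical Bernstein inequality [1] and a union bound. We give a direct proof that needs only (2).

**Lemma 1.** $\sum_{t\ge1}\Pr[\neg\mathcal N_t]\le27m$.

*Proof.* The event $\mathcal N_1$ always holds. Fix $t\ge2$ and $i$. For $|s|\le1/2$, the product

$$M(s)=\prod_{t'<t}\big(1+s\,\mathbb I\{i\in\tau_{t'}\}(X_{t',i}-\mu_i)\big)$$

is positive, and it has mean $1$ by (2).

Suppose that $|d|>\rho$, so that $n\ge1$. Since $\sqrt{6\hat V\ell}\le|d|\le1$,

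$$d^2\ge\rho|d|\ge6\hat V\ell+9\ell|d|\ge6\ell(\hat V+d^2).$$

Since $9\ell<|d|\le1$ and $n<t$, the interval $[2\ell/|d|,\,4\ell/|d|]$ lies in $[1/t,1/2]$. It contains a power of two. Hence some $s\in\{\pm2^{-j}:1\le j\le\log_2t\}$ equals $a\ell/d$ with $a\in[2,4]$.

The centered observations have sum $nd$ and sum of squares $n(\hat V+d^2)$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get

$$\log M(s)\ge n\big(sd-s^2(\hat V+d^2)\big)\ge n\ell\Big(a-\frac{a^2}6\Big)\ge\frac43\log t .$$

Markov's inequality and a union bound over $s$ give $\Pr[|d|>\rho]\le2t^{-4/3}\log_2t$. This function of $t$ is unimodal, so its sum is at most its integral over $[1,\infty)$ plus its maximum. That equals $\frac2{\log2}(9+\frac3{4e})<27$. Summing over $i$ completes the proof. ∎

Set $L=96\log T$ and $w(n)=\min\{1,L/(n+1)\}$.

**Lemma 2.** *If $t\le T$ and $\mathcal N_t$ holds, then for every $i$, with $w_i=w(T_{t-1,i})$,*

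$$0\le\bar\mu_{t,i}-\mu_i\le\sqrt{2v_iw_i}+w_i .$$

*Proof.* On $\mathcal N_t$ we have $0\le\bar\mu-\mu\le\min\{1,2\rho\}$. We may therefore assume $w_i<1$, in which case $n\ge1$ and $w_i\ge48\ell$.

The observations lie in $[0,1]$, where $x(1-x)$ is $1$-Lipschitz. So $\hat V\le\hat\mu(1-\hat\mu)\le v_i+\rho$, and

$$\rho\le\sqrt{6v_i\ell}+\sqrt{6\rho\ell}+9\ell\le\sqrt{6v_i\ell}+\frac\rho2+12\ell .$$

Thus $2\rho\le\sqrt{96v_i\ell}+48\ell\le\sqrt{2v_iw_i}+w_i$. ∎

### A.2 Upper Bound for the Regret of One Round

We first verify (1). If $z\le\varepsilon$, its left side is at most $p\varepsilon$. Otherwise it is at most $(p^\lambda z)^q\le pz^q$, because $\min\{1,x\}\le x^q$ and $\lambda q\ge1$.

Fix $q$ with $\max\{1/2,1/\lambda\}\le q\le1$. Define $f_q(z)=z^q\,\mathbb I\{z>1/(4K)\}$, and $f_1$ likewise. Let

$$\kappa_i(n)=2\Delta_i\left[f_q\Big(\frac{2B_v^2w(n)}{\Delta_i^2}\Big)+f_1\Big(\frac{2B_1w(n)}{\Delta_i}\Big)\right],$$

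with $\kappa_i=0$ if $\Delta_i=\infty$. Let $\mathcal O_t$ be the event that the oracle succeeds in round $t$.

**Lemma 3.** *If $t\le T$ and $\mathcal N_t\cap\mathcal O_t$ holds, then $\Delta_{S_t}\le\sum_ip_i^{S_t}\kappa_i(T_{t-1,i})$.*

*Proof.* Assume $\Delta=\Delta_{S_t}>0$, and write

$$p_i=p_i^{S_t},\qquad x_i=\frac{2B_v^2w_i}{\Delta^2},\qquad y_i=\frac{2B_1w_i}{\Delta}.$$

By Lemma 2, $\bar{\boldsymbol\mu}_t=\boldsymbol\mu+\boldsymbol\zeta+\boldsymbol\eta$ for some $0\le\zeta_i\le\sqrt{2v_iw_i}$ and $0\le\eta_i\le w_i$. Condition 1 and $\mathcal O_t$ give $\alpha r(S^*;\boldsymbol\mu)\le\alpha r(S^*;\bar{\boldsymbol\mu}_t)\le r(S_t;\bar{\boldsymbol\mu}_t)$. Condition 2 then yields

$$1\le\frac{r(S_t;\bar{\boldsymbol\mu}_t)-r(S_t;\boldsymbol\mu)}{\Delta}\le\sqrt{\sum_ip_i^\lambda x_i}+\frac12\sum_ip_iy_i .$$

Since $\sqrt A\le(1+A)/2$, it follows that $1\le\sum_ip_i^\lambda x_i+\sum_ip_iy_i$.

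A sum of nonnegative terms that is at least $1$ remains so when each term is capped at $1$. Apply (1) with $\varepsilon=1/(4K)$ to each capped term, taking both exponents equal to $1$ in the second sum. As $\sum_ip_i\le K$,

$$1\le\sum_i\min\{1,p_i^\lambda x_i\}+\sum_i\min\{1,p_iy_i\}\le\sum_ip_i\big(f_q(x_i)+f_1(y_i)\big)+\frac12 .$$

Therefore $\Delta\le\sum_ip_i\cdot2\Delta\big(f_q(x_i)+f_1(y_i)\big)$.

Finally, for $c\ge0$, both

$$\Delta f_q(c/\Delta^2)=c^q\Delta^{1-2q}\,\mathbb I\{\Delta^2<4Kc\}\qquad\text{and}\qquad\Delta f_1(c/\Delta)=c\,\mathbb I\{\Delta<4Kc\}$$

are nonincreasing in $\Delta$, because $q\ge1/2$. Whenever $p_i>0$ we have $\Delta_i\le\Delta$, so we may replace $\Delta$ by $\Delta_i$ in the $i$-th term. ∎

### A.3 Upper Bound for the Total Regret

*Proof of Theorem 1.* Rewards are nonnegative and $\Pr[\mathcal O_t]\ge\beta$, so

$$\alpha\beta\,r(S^*;\boldsymbol\mu)-\mathbb E\,r(S_t;\boldsymbol\mu)\le\mathbb E\big[\mathbb I\{\mathcal O_t\}\Delta_{S_t}\big].$$

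Lemmas 1 and 3 now give

$$
\begin{aligned}
Reg(T)-27m\Delta_{\max}&\le\sum_i\mathbb E\sum_{t\le T}p_i^{S_t}\kappa_i(T_{t-1,i})\\
&=\sum_i\mathbb E\sum_{t\le T}\mathbb I\{i\in\tau_t\}\,\kappa_i(T_{t-1,i})\ \le\ \sum_i\sum_{n\ge0}\kappa_i(n).
\end{aligned}
$$

The equality is the TPE step of [8]. It follows from (2), since $T_{t-1,i}$ is $\mathcal F_t$-measurable. The last inequality holds because the counter of arm $i$ increases each time $i\in\tau_t$.

For $c>0$, the function $s\mapsto f_q(\min\{c,cL/s\})$ is nonincreasing and vanishes for $s\ge4KcL$. Its value at $s=n+1$ is $f_q(c\,w(n))$. Comparing the sum with an integral and substituting $s=cLu$ gives

$$\sum_{n\ge0}f_q\big(c\,w(n)\big)\le cL\,J_q(c),\qquad J_q(c)=\int_0^{4K}\min\{c,1/u\}^q\,du .$$

This is trivially true for $c=0$, and it also holds with $1$ in place of $q$. Hence

$$Reg(T)\le4L\sum_i\left[\frac{B_v^2}{\Delta_i}\,J_q\Big(\frac{2B_v^2}{\Delta_i^2}\Big)+B_1\,J_1\Big(\frac{2B_1}{\Delta_i}\Big)\right]+27m\Delta_{\max}.$$

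Here $4L=384\log T$, and direct integration gives $J_1(c)\le1+\log_+(4Kc)$. Taking $q=1$ proves part 2.

For part 1, let $h=\log(4K)+\frac\lambda{\lambda-1}$ and take $q=1-1/h$. This choice is admissible because $h\ge\max\{2,\frac\lambda{\lambda-1}\}$. Then

$$J_q(c)\le\int_0^{4K}u^{-q}\,du=h\,(4K)^{1/h}\le eh=H_i. \qquad ∎$$

## B Proof of Proposition 1

Let $\lambda=1+1/\log R\in(1,2]$, so that $R^{\lambda-1}=e$. Fix $S,\boldsymbol\zeta,\boldsymbol\eta$, and put

$$p_i=p_i^S,\qquad I=\{i:0<p_i\le1/R\},\qquad Q=\sum_ip_i^\lambda\zeta_i^2/v_i .$$

For $i\in I$, replace $(\zeta_i,\eta_i)$ by $(0,\zeta_i+\eta_i)$, which leaves $\boldsymbol\mu'$ unchanged. The hypothesis gives

$$|r(S;\boldsymbol\mu')-r(S;\boldsymbol\mu)|\le B_v\sqrt{\sum_{i\notin I}p_i\frac{\zeta_i^2}{v_i}}+B_1\sum_{i\in I}p_i\zeta_i+B_1\sum_ip_i\eta_i .$$

Outside $I$ we have $p_i\le e\,p_i^\lambda$, so the first term is at most $B_v\sqrt{eQ}$. On $I$ we have $p_i^2\le e\,p_i^\lambda/R$. Since $|I|\le K$ and $v_i\le1$, the Cauchy–Schwarz inequality bounds the second term by $B_1\sqrt{eKQ/R}\le B_v\sqrt{eQ}$. The first two terms thus total at most $2\sqrt e\,B_v\sqrt Q$, as required. ∎
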